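\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A short proof of the coupling inequality for min-max statistics of two random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the coupling inequality of Chen, Chen and Wei for the min-max statistics of two centered $n\times m$ random matrices with finite third moments. Their general bound follows from Markov's inequality, under every coupling. For Gaussian matrices, we add small independent noise so that Gordon's classical comparison applies exactly. This shows that, under the quantile coupling, the mean square distance between the two statistics is at most $120\log(2nm)$ times the largest difference of covariances. Their Gaussian bound is then Chebyshev's inequality.
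\end{abstract}

\maketitle

\section{Main Result and Introduction}

Consider two $n\times m$ random matrices $X$ and $X'$ whose entries are centered and have finite absolute third moments. The entries of a matrix may depend on each other in any way. We wish to compare $M(X)$ with $M(X')$, where
\[
M(x)=\min_{1\le i\le n}\max_{1\le j\le m}x_{ij},
\]
in terms of the quantities
\begin{gather*}
B_1=\E\max_{i,j,k,l}\bigl|X_{ij}X_{kl}-\E[X_{ij}X_{kl}]\bigr|,\qquad
B_2=\E\max_{i,j}|X_{ij}|^3,\\
B_3=\max_{i,j,k,l}\bigl|\E[X_{ij}X_{kl}]-\E[X'_{ij}X'_{kl}]\bigr|
\end{gather*}
and the analogues $B_1',B_2'$ of $B_1,B_2$ for $X'$.

For Gaussian matrices the question is classical. Slepian \cite{Sl} compared maxima when the variances agree and the covariances are ordered, and Gordon \cite{Go} did the same for min-max statistics. When the covariances are close but not ordered, Chatterjee \cite{Ch} bounded the difference of the expected maxima, and Peccati and Turchi \cite{PT} bounded that of the expected min-max statistics. Chernozhukov, Chetverikov and Kato constructed couplings of maxima by smoothing and Strassen's theorem; see \cite{CCK14} and \cite[Theorem 3.2]{CCK16}. Following the method of \cite{CCK14}, Chen, Chen and Wei obtained the next result.

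\begin{theorem}[{\cite[Theorem 1.2]{CCW}}]\label{thm:CCW}
Let $\beta,\delta>0$, $\phi=\beta(1+\delta)$ and $\tau>1/\phi$. Put
\[
\lambda=\frac{\log n}{\beta\delta}\vee\frac{\log m}{\beta},\qquad
\alpha=\phi^2\tau^2-1,\qquad
\varepsilon=\sqrt{e^{-\alpha}(1+\alpha)}\in(0,1).
\]
Then $X$ and $X'$ can be coupled so that, with a universal constant $C$,
\begin{equation}\label{eq:CCW}
\PP\bigl(|M(X)-M(X')|>2\lambda+3\tau\bigr)\le\frac{\varepsilon+C\phi\tau^{-1}B}{1-\varepsilon},
\end{equation}
where $B=B_1+B_1'+B_3+\phi(B_2+B_2')$. If $X$ and $X'$ are Gaussian, one may take $B=B_3$.
\end{theorem}

\begin{remark}
The statement in \cite{CCW} calls $X$ and $X'$ independent, whereas its proof produces a coupling through Strassen's theorem. The Gaussian assertion has to be read in the latter sense. Indeed, let $n=m=1$, $\delta=\tau=1$, and let $X,X'$ be independent standard normal variables. Then $B_3=0$, so the Gaussian bound tends to $0$ as $\beta\to\infty$, while the left side of \eqref{eq:CCW} equals $\PP(|X-X'|>3)>0$. The general assertion is true in both readings, and we prove both.
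\end{remark}

We prove Theorem \ref{thm:CCW} in a stronger form. The term $\varepsilon$ disappears, and one coupling serves for all values of the parameters.

\begin{theorem}\label{thm:main}
Let $X,X'$ be centered $n\times m$ random matrices with finite absolute third moments, and let $\beta,\delta,\phi,\tau,\lambda$ be as in Theorem \ref{thm:CCW}.
\begin{enumerate}
\item[(i)] Under every coupling of $X$ and $X'$, including the independent one,
\[
\PP\bigl(|M(X)-M(X')|>2\lambda+3\tau\bigr)\le\tfrac{4}{27}\,\phi^2\tau^{-1}(B_2+B_2').
\]
\item[(ii)] If $X$ and $X'$ are Gaussian, then under the quantile coupling \eqref{eq:coupling},
\[
\PP\bigl(|M(X)-M(X')|>2\lambda+3\tau\bigr)\le10\,\phi\tau^{-1}B_3.
\]
\end{enumerate}
In particular, Theorem \ref{thm:CCW} holds with $C=10$.
\end{theorem}

The proof in \cite{CCW} uses a soft min-max function, estimates of its derivatives up to order three, a quantitative smoothing of indicators of Borel sets, Stein's method, Gaussian interpolation and Strassen's theorem. Of these, only the interpolation remains here. It appears in the classical proof of Gordon's inequality, which needs the signs of some derivatives but no estimate of their size.

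Adding independent Gaussian variables to meet the hypotheses of Slepian's inequality is a known device. The closest use we know is by Ding, Roy and Zeitouni \cite[Lemma 3.2]{DRZ}, who show that the law of the maximum of a log-correlated field is stable in L\'evy distance under small changes of the covariance. We adapt the device to Gordon's inequality by using one noise variable per row. We then observe that the two resulting one-sided comparisons control the same coupling in $L^2$.

\subsection{Notation}
We write $a\vee b=\max\{a,b\}$, $a_+=a\vee0$ and $|x|_\infty=\max_{i,j}|x_{ij}|$. Since $M$ is monotone and commutes with adding a constant to all entries,
\begin{equation}\label{eq:lip}
|M(x)-M(y)|\le|x-y|_\infty .
\end{equation}
The norm $\|\cdot\|_p$ is that of $L^p$, and $(0,1)$ carries Lebesgue measure. A real random variable $S$ has distribution function $F_S$ and quantile function $Q_S(w)=\inf\{t:F_S(t)\ge w\}$, $0<w<1$. Thus $Q_S(w)\le t$ if and only if $w\le F_S(t)$, and $Q_S(U)$ has the law of $S$ when $U$ is uniform on $(0,1)$.

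For the \emph{quantile coupling}, draw one uniform variable $U$, and then draw $X$ and $X'$ from their regular conditional laws given
\begin{equation}\label{eq:coupling}
M(X)=Q_{M(X)}(U),\qquad M(X')=Q_{M(X')}(U).
\end{equation}
Both matrices keep their laws. If $X$ is already given on a space carrying an independent uniform variable, the same joint law is realized there by drawing $X'$ from its conditional law given $X$.

\section{Proof of the main result}

We first recall two classical facts, with their proofs. We then deduce a mean square bound for Gaussian matrices, and finally Theorem \ref{thm:main}.

The first fact is Gordon's inequality. The argument is the usual one; see Kahane \cite{Ka}.

\begin{lemma}[Gordon \cite{Go}]\label{lem:gordon}
Let $Y,Z$ be centered Gaussian $n\times m$ matrices. Suppose that $K_{ij,kl}=\E[Y_{ij}Y_{kl}]-\E[Z_{ij}Z_{kl}]$ is zero when $(i,j)=(k,l)$, nonnegative when $i=k$, and nonpositive when $i\ne k$. Then $Q_{M(Y)}\le Q_{M(Z)}$.
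\end{lemma}

\begin{proof}
Fix $t\in\mathbb R$ and $\eta>0$. Let $h$ be smooth and nonincreasing, equal to $1$ on $(-\infty,t]$ and to $0$ on $[t+\eta,\infty)$, and put $f(x)=\prod_i\bigl(1-\prod_jh(x_{ij})\bigr)$. By the product rule, $\partial_{ij}\partial_{kl}f$ is nonnegative when $i\ne k$, and nonpositive when $i=k$, $j\ne l$. Take $Y,Z$ independent and let $W_s=\sqrt s\,Y+\sqrt{1-s}\,Z$. For $0<s<1$, Gaussian integration by parts gives
\begin{align*}
\frac{d}{ds}\E f(W_s)
&=\frac12\sum_{i,j}\E\Bigl[\Bigl(\frac{Y_{ij}}{\sqrt s}-\frac{Z_{ij}}{\sqrt{1-s}}\Bigr)\partial_{ij}f(W_s)\Bigr]\\
&=\frac12\sum_{i,j,k,l}K_{ij,kl}\,\E\,\partial_{ij}\partial_{kl}f(W_s)\le0.
\end{align*}
Hence $\E f(Y)\le\E f(Z)$. As $\eta\downarrow0$, this becomes $\PP(M(Y)>t)\le\PP(M(Z)>t)$ by bounded convergence. Since $t$ is arbitrary, the claim follows.
\end{proof}

The second fact is the optimality of the quantile coupling; see, for example, \cite{CSS}.

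\begin{lemma}\label{lem:quantile}
Any real random variables $S,T$ on a common probability space satisfy $\|(Q_S-Q_T)_+\|_2\le\|(S-T)_+\|_2$.
\end{lemma}

\begin{proof}
By Tonelli's theorem,
\[
\E(S-T)_+^2=2\iint_{u<v}\PP(T\le u,\,S>v)\,du\,dv
\ge2\iint_{u<v}\bigl(F_T(u)-F_S(v)\bigr)_+\,du\,dv.
\]
Equality holds for the pair $(Q_S(U),Q_T(U))$, because the event in the first integral is then $\{F_S(v)<U\le F_T(u)\}$.
\end{proof}

The main step is the following estimate.

\begin{theorem}\label{thm:L2}
If $X,X'$ are centered Gaussian $n\times m$ matrices, then under the quantile coupling
\[
\E|M(X)-M(X')|^2\le120\,B_3\log(2nm).
\]
\end{theorem}

\begin{proof}
Write $b=B_3$, $L=\log(2nm)$ and $D_{ij,kl}=\E[X_{ij}X_{kl}]-\E[X'_{ij}X'_{kl}]\in[-b,b]$. Take independent standard normal variables $g_0,g_i,g_{ij}$, independent of $(X,X')$, and set
\[
Y_{ij}=X_{ij}+\sqrt{2b}\,g_i,\qquad
Z_{ij}=X'_{ij}+\sqrt b\,g_0+\sqrt{b+D_{ij,ij}}\;g_{ij}.
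\]
Then
\[
\E[Y_{ij}Y_{kl}]-\E[Z_{ij}Z_{kl}]=
\begin{cases}
0,&(i,j)=(k,l),\\
D_{ij,kl}+b\ge0,&i=k,\ j\ne l,\\
D_{ij,kl}-b\le0,&i\ne k.
\end{cases}
\]
Lemma \ref{lem:gordon} gives $Q_{M(Y)}\le Q_{M(Z)}$, and therefore
\[
Q_{M(X)}-Q_{M(X')}\le\bigl(Q_{M(X)}-Q_{M(Y)}\bigr)_++\bigl(Q_{M(Z)}-Q_{M(X')}\bigr)_+ .
\]
If $G$ is the largest absolute value of at most $nm$ standard normal variables, Jensen's inequality gives $\E G^2\le4\log\bigl(nm\,\E e^{g_0^2/4}\bigr)=4\log(\sqrt2\,nm)\le4L$. So, by Lemma \ref{lem:quantile} and \eqref{eq:lip},
\begin{align*}
\bigl\|(Q_{M(X)}-Q_{M(X')})_+\bigr\|_2
&\le\bigl\||X-Y|_\infty\bigr\|_2+\bigl\||Z-X'|_\infty\bigr\|_2\\
&\le\bigl(\sqrt{2b}+\sqrt b+\sqrt{2b}\bigr)\sqrt{4L}.
\end{align*}
Exchanging $X$ and $X'$ gives the same bound for the negative part. Adding the squares, we obtain $\|Q_{M(X)}-Q_{M(X')}\|_2^2\le8(1+2\sqrt2)^2\,bL\le120\,bL$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
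(i) By \eqref{eq:lip}, $|M(X)-M(X')|^3\le4(|X|_\infty^3+|X'|_\infty^3)$. Markov's inequality and $\phi\tau>1$ yield
\[
\PP\bigl(|M(X)-M(X')|>3\tau\bigr)\le\frac{4(B_2+B_2')}{27\tau^3}\le\frac{4\phi^2(B_2+B_2')}{27\tau}.
\]
This suffices, since $\lambda\ge0$.

(ii) We have $\phi\lambda=\beta\delta\lambda+\beta\lambda\ge\log(nm)$ and $\phi\tau>1$. Hence
\[
(2\lambda+3\tau)^2\ge12\lambda\tau+9\tau^2\ge\frac\tau\phi\bigl(12\log(nm)+9\bigr)\ge\frac{12\tau}{\phi}\log(2nm).
\]
By Chebyshev's inequality and Theorem \ref{thm:L2},
\[
\PP\bigl(|M(X)-M(X')|>2\lambda+3\tau\bigr)\le\frac{120\,B_3\log(2nm)}{(2\lambda+3\tau)^2}\le\frac{10\,\phi B_3}{\tau}.
\]

Finally, since $0<\varepsilon<1$, the bounds in (i) and (ii) are at most the corresponding right sides of \eqref{eq:CCW} with $C=10$.
\end{proof}

\section{Discussion}

The two assertions of Theorem \ref{thm:CCW} hold for different reasons. The general one reflects only the size of the entries, as its proof uses neither the centering nor $B_1,B_1',B_3$. The Gaussian one does measure closeness of the laws, and it is a consequence of Gordon's qualitative inequality.

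Theorem \ref{thm:L2} is sharp up to its constant for all $n$ and $m$. Take $X'=0$, and let $X_{ij}=g_j$ if $m\ge n$ and $X_{ij}=g_i$ otherwise, with $g_1,g_2,\dots$ independent standard normal variables. Then $B_3=1$, and $M(X)$ is the maximum or the minimum of $n\vee m$ of these variables. Under any coupling, $\E|M(X)-M(X')|^2$ is therefore of order $\log(2nm)$.

\end{document}
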